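\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage{microtype}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem*{closeddefinition}{Definition (Closed scheme)}
\theoremstyle{plain}

\newcommand{\F}{\mathbb F}
\newcommand{\bits}{\{0,1\}}
\newcommand{\AND}{\mathsf{AND}}
\newcommand{\cL}{\mathcal L}

\title{The Price of Interaction: 1-Private AND Takes Exactly Five Fair Coins
for Three Parties and at Most Four for Five or More}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Each of $n$ parties holds one bit. They wish to compute the AND of these
bits with no error and with perfect privacy against any one semi-honest
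party. We ask how many fair coins they must toss in total, in the worst
case. For three parties the answer was known to lie between three and six.
We prove that it is exactly five. For every $n\ge5$ we give a protocol with
four coins, improving the best previous bound of five, which held for
$n\ge6$. The cost therefore drops as parties and inputs are added. Our lower
bounds come from correlated multi-secret sharing with a closure condition
that all protocol transcripts satisfy. This condition also shows that four
parties need at least three coins, a bound that ordinary multi-secret sharing
is known to be unable to give. The exact value for $n\ge4$ remains open.
\end{abstract}

\section{Introduction}

Parties $P_1,\ldots,P_n$, with $n\ge3$, hold bits $x_1,\ldots,x_n$ and
communicate over private channels. Every party must output
$\AND(x)=x_1\cdots x_n$, and no single party may learn more than its own bit
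and this output imply. Correctness and privacy are perfect. There are no
helper parties, and the number of rounds is unrestricted. Let $\rho(n)$ be the
least number of fair coins, counted over all parties in the worst case, with
which this is possible.

For XOR the corresponding number is one. Kushilevitz, Ostrovsky, and
Ros\'en~\cite{KOR} showed that constantly many coins suffice exactly for the
functions with linear-size circuits, so $\rho(n)$ is bounded. To our
knowledge, its value had not been determined for any $n$.

Kushilevitz et al.~\cite{KOPRTV} proved $2\le\rho(n)\le8$ and $\rho(3)\le7$.
Couteau and Ros\'en~\cite{CR} lowered the upper bound to six. Dittmer and
Ostrovsky~\cite{DO} lowered it to five for $n\ge6$, and showed that two coins
suffice if helpers without inputs are allowed. On the other side, Data et
al.~\cite{Data} observed that the transcripts of a private protocol form a
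correlated multi-secret sharing (CMSS) scheme. Anilkumar et
al.~\cite{A23,A24} classified the binary three-secret case and obtained
$\rho(3)\ge3$. Marszalik~\cite{Mar} then classified four secrets on $K_4$ and
found that two random bits always suffice for sharing. Sharing constraints
alone therefore cannot prove $\rho(4)>2$, and that paper proposes looking for
reductions that keep more of the structure of a protocol.

We give such a reduction. It determines $\rho(3)$ and passes the two-bit
barrier on $K_4$. We also improve the upper bound for every $n$.
Table~\ref{tab:bounds} lists the results. In particular,
\[
 \rho(3)=5>4\ge\rho(n)\qquad(n\ge5).
\]
There is no conflict with the fact that $\AND$ on three bits is a subfunction
of $\AND$ on $n$ bits: a party that simulates several others sees all of their
views, and privacy is lost.

\begin{table}[ht]
\caption{Fair coins needed for perfectly 1-private $n$-party $\AND$.}
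\label{tab:bounds}
\centering
\footnotesize
\begin{tabular}{@{}c c c l@{}}
\toprule
$n$ & Previously & Now & Proof\\
\midrule
$3$ & $3\le\rho\le6$ & $\rho=5$ & Theorem~\ref{thm:three}\\
$4$ & $2\le\rho\le6$ & $3\le\rho\le5$ & Theorem~\ref{thm:four}\\
$5$ & $2\le\rho\le6$ & $2\le\rho\le4$ & Theorem~\ref{thm:many}\\
$\ge6$ & $2\le\rho\le5$ & $2\le\rho\le4$ & Theorem~\ref{thm:many}\\
\bottomrule
\end{tabular}
\end{table}

The extra constraint is the rectangle, or cut-and-paste, property of
protocols~\cite{KN}: views from different executions that agree on every
channel combine into an execution. This property is classical. Data et
al.~\cite{Data} already exploited interaction through entropy inequalities,
and Pillai et al.~\cite{Pillai} proved an optimal randomness bound for the
different problem in which only two of three parties have inputs. We use the
property to turn a three-party protocol into a weighted, two-colored
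tripartite graph with no red triangle, and we show that no such graph is small
enough to come from four coins. Our fair-coin protocols, like the earlier
ones, multiply with masks supplied by a dealer, in the manner of
Beaver~\cite{Beaver}. The main saving is that each party masks its own input
with the same bit that it uses to finish the previous multiplication.

The main text introduces closed schemes, proves the three-party theorem, and
then treats four or more parties. The appendices contain the proof of the
reduction and two further protocols. No proof relies on a computer search.

\section{Model and Closed Schemes}\label{sec:model}

A protocol runs in synchronous rounds. In each round a party may read bits
from its own random tape and send a possibly empty message to each other
party. Its \emph{protocol view} consists of its input, the coins it has read,
and the messages it has received. All of its actions, including the decision
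to read a coin, are functions of that view.

The protocol is \emph{correct} if every party always outputs $\AND(x)$. It is
\emph{1-private} if the protocol view of $P_i$ has the same distribution on
$x$ and $x'$ whenever $x_i=x'_i$ and $\AND(x)=\AND(x')$. It \emph{uses $k$
coins} if at most $k$ coins are read in total in every execution. Then
$\rho(n)$ is the least $k$ for a correct, 1-private protocol. This is the
measure studied in~\cite{KOPRTV,CR,DO}. It differs from the logarithmic
support of an arbitrarily weighted source used in~\cite{Mar}.

Our lower bounds use privacy only on the inputs with output zero,
\[
 D_n:=\bits^n\setminus\{1^n\}.
\]
A \emph{labeling} $\omega$ assigns a label to each channel of $K_n$. The
\emph{view} $\omega|_i$ is the tuple of labels on the channels at $P_i$.

\begin{closeddefinition}
Let $\Omega$ be a set of $N$ equiprobable states, and let $W(x,r)$ be a
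labeling for each $x\in D_n$ and $r\in\Omega$. Put
\[
 \cL_i^\beta:=\{W(x,r)|_i : x\in D_n,\ x_i=\beta,\ r\in\Omega\}.
\]
We call $W$ a \emph{closed scheme on $K_n$ with $N$ states} if it has the
following properties.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item \emph{Correctness:} $\cL_i^0\cap\cL_i^1=\varnothing$ for every $i$.
\item \emph{Privacy:} the distribution of $W(x,r)|_i$ over $r$ depends only
on $x_i$.
\item \emph{Closure:} if $x\in\bits^n$ and a labeling $\omega$ satisfies
$\omega|_i\in\cL_i^{x_i}$ for every $i$, then $x\in D_n$ and $\omega=W(x,r)$
for some $r$.
\end{enumerate}
\end{closeddefinition}

Conditions (i) and (ii) define a graph-CMSS scheme for $D_n$ in the sense
of~\cite{Mar}, with a uniform source. Condition (iii) is the addition. It
makes the missing input $1^n$ matter: views that each decode to one must
never fit together.

\begin{lemma}[Reduction]\label{lem:reduction}
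If $\rho(n)\le k$, then there is a closed scheme on $K_n$ with $2^k$ states.
\end{lemma}
The labels are the channel transcripts. Appendix~\ref{app:reduction} contains
the proof.

The \emph{weight} $w(\cdot)$ of a view in $\cL_i^\beta$ is the number of
states that produce it on an input with $x_i=\beta$. By privacy this is a
positive integer that does not depend on the input chosen. Likewise, the
weight of a label is the number of states that produce it. This number is the
same on all of $D_n$. Indeed, for the channel $ij$ it depends only on $x_i$
and only on $x_j$, and all four pairs $(x_i,x_j)$ occur in $D_n$. We discard
labels that never occur.

\section{The Exact Three-Party Theorem}\label{sec:three}

\begin{theorem}[Three parties]\label{thm:three}
Correct, 1-private computation of three-party $\AND$ requires five fair coins,
and five suffice. That is, $\rho(3)=5$.
\end{theorem}

\subsection{A five-coin protocol}

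Arithmetic on protocol bits is in $\F_2$. Suppose that a party with input $x$
holds a masked bit $y+b'$ and two further masks $b,c$. It can send
\[
 u=x+b,\qquad v=x(y+b')+c
\]
to a party that knows $b'$. The receiver obtains a masked product:
\begin{equation}
 v+b'u=xy+(c+bb').
 \label{eq:mult}
\end{equation}

\begin{proof}[Upper bound in Theorem~\ref{thm:three}]
Party $P_1$ tosses $s,b,c,e,t$ and sets
\[
 \sigma=s+x_1,\qquad \kappa=c+b\sigma+e(1+t).
\]
It sends $(s,b,c,e)$ to $P_2$ and $(t,\sigma,\kappa)$ to $P_3$. Then $P_3$
sends $m=x_3+t$ to $P_2$, who replies with
\[
 u=x_2+b,\qquad v=x_2s+c+em.
\]
Since $s=x_1+\sigma$, identity \eqref{eq:mult} gives
\[
 h:=v+\sigma u+\kappa=x_1x_2+(1+x_3)e.
\]
Party $P_3$ announces $x_3h=\AND(x)$.

Fix the input. Before the announcement, $P_1$ receives nothing and $P_2$
receives the uniform tuple $(s,b,c,e,m)$. The messages to $P_3$ are in fixed
bijection with $(t,\sigma,\kappa,u,h)$. The tuple $(t,\sigma,\kappa,u,e)$
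determines the five coins, so it is uniform. If $x_3=0$, the tuple seen by
$P_3$ is therefore uniform. If $x_3=1$, its first four entries are uniform and
its last entry is the output.
\end{proof}

\subsection{The transcript graph}

By Lemma~\ref{lem:reduction}, the lower bound follows from the next statement.

\begin{theorem}[No small closed scheme]\label{thm:closed}
Every closed scheme on $K_3$ has at least $17$ states.
\end{theorem}

Suppose for the rest of this section that there is a closed scheme on $K_3$
with $N\le16$ states. Let $A,B,C$ be the label sets of the three channels,
taken to be disjoint. They are the \emph{sides} of a tripartite graph whose
vertices are the labels. A view is a pair of labels from two sides, and we
draw it as an edge. The edge is \emph{red} if the view belongs to local bit
one and \emph{blue} if it belongs to local bit zero. Correctness gives each
edge exactly one color.

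The colors of a triangle specify a vector $x\in\bits^3$. By closure, $x$ lies
in $D_3$ and the triangle is produced on $x$. Define its weight as the number
of states that produce it on $x$. All weights are positive integers, and the
following statements hold for every permutation of the sides.
\begin{enumerate}[label=(G\arabic*),leftmargin=*]
\item Each side has total weight $N$. For $a\in A$, the edges of either one
color from $a$ to $B$ have total weight $w(a)$.
\item Fix an edge $ab$, and prescribe colors for $ac$ and $bc$ so that the
three colors are not all red. The triangles $abc$ with these colors have total
weight $w(ab)$.
\item No triangle has three red edges.
\end{enumerate}
For (G2), count the states that produce the view $ab$ on the input specified
by the three colors.

\begin{lemma}[Halving]\label{lem:half}
Every edge has at most half the weight of each of its endpoints.
\end{lemma}
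\begin{proof}
Fix an edge $ab$ and consider the triangles $abc$ with $ac$ blue. Both colors
of $bc$ are allowed, so by (G2) they have total weight $2w(ab)$. Each has
weight at most $w(ac)$, and they use different vertices $c$. By (G1) their
total weight is at most $w(a)$.
\end{proof}

Thus every vertex has weight at least two. Call it \emph{light} if its weight
is two and \emph{heavy} if its weight is three. All edges at such a vertex $a$
have weight one, so $a$ has exactly $w(a)$ red and $w(a)$ blue neighbors in
each other side. An edge of weight one lies in exactly one triangle for each
allowed color pattern. Its endpoints therefore have exactly four common
neighbors if it is blue, and exactly three if it is red.

Write $\Gamma_C(a)$ for the set of neighbors of $a$ in $C$. The next lemma
also holds for every permutation of the sides.

\begin{lemma}[Light vertices]\label{lem:light}
Let $a\in A$ be light.
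\begin{enumerate}[label=(\roman*),leftmargin=*]
\item Both blue neighbors of $a$ in $B$ are adjacent to every
$c\in\Gamma_C(a)$, one by a red edge and the other by a blue edge.
\item Each red neighbor of $a$ in $B$ is adjacent to all of $\Gamma_C(a)$
except one red neighbor of $a$. The two miss different vertices.
\end{enumerate}
In particular, every neighbor of $a$ in $B$ is adjacent to both blue neighbors
of $a$ in $C$.
\end{lemma}
\begin{proof}
An edge $ac$ lies in exactly two triangles $abc$ with $ab$ blue, one for each
color of $bc$. This proves (i). A red edge $ab$ lies in exactly two triangles
with $ac$ blue and exactly one with $ac$ red. Symmetrically, a red edge $ac$
lies in exactly one triangle with $ab$ red. This proves (ii).
\end{proof}

\begin{lemma}[Two possible weights]\label{lem:weights}
Every vertex is light or heavy.
\end{lemma}
\begin{proof}
For $a\in A$, (G1) and Lemma~\ref{lem:half} give
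\begin{equation}
 2w(a)=\sum_{c\in\Gamma_C(a)}w(ac)\le\sum_{c\in C}\frac{w(c)}2=\frac N2\le8.
 \label{eq:quarter}
\end{equation}
It remains to exclude $w(a)=4$. In that case equality holds throughout
\eqref{eq:quarter}. Hence $N=16$, and $a$ is joined to every $c\in C$ by an
edge of weight $w(c)/2$. The same holds toward $B$.

Let $b\in B$ be a red neighbor of $a$. Its weight is $2w(ab)$, so it is two or
four. If $b$ were light, Lemma~\ref{lem:light}(ii) would give a vertex of $C$
not adjacent to $a$. Thus $w(b)=4$ as well. Now the red neighbors of $a$ in
$C$ have total weight $8$, and so do those of $b$. These two sets are disjoint
by (G3), so they cover $C$. But (G2) requires a vertex of $C$ that is blue to
both $a$ and $b$.
\end{proof}

\begin{lemma}[Possible sides]\label{lem:sides}
After the sides are renamed, one of the following holds.
\begin{enumerate}[label=(\alph*),leftmargin=*]
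\item All vertices of $B$ and $C$ are light.
\item $N=15$, and each side has one heavy and six light vertices.
\item $N=16$, each of $A,B$ has two heavy and five light vertices, and $C$ has
eight light vertices.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $a\in A$ be heavy, so that $|\Gamma_C(a)|=6$. A red neighbor $b\in B$ has
exactly three neighbors in $\Gamma_C(a)$ and at least four in $C$. Hence
$|C|\ge7$. By symmetry, a heavy vertex in any side forces both other sides to
have at least seven vertices.

If at most one side contains a heavy vertex, we obtain (a). Otherwise let $A$
and $B$ contain heavy vertices. Then every side has at least seven vertices,
and $N\ge3+6\cdot2=15$. If $N=15$, we obtain (b).

If $N=16$, each of $A,B$ has two heavy and five light vertices. A heavy
$a\in A$ is adjacent to six of the seven vertices of $B$, hence to a heavy
$b$. Each of $a,b$ has six neighbors in $C$, and at most four are common.
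Therefore $|C|\ge8$, which gives (c).
\end{proof}

\subsection{Completing the lower bound}

A light vertex with two light blue neighbors forces four more vertices in its
own side, all with different neighborhoods. None of the three cases has room
for the consequences.

\begin{proof}[Proof of Theorem~\ref{thm:closed}]
There is a light $c\in C$ whose two blue neighbors $b,b'\in B$ are light. In
case (a) any $c$ will do. In case (b) the heavy vertex of $B$ rules out at
most three of six candidates. In case (c) the heavy vertices rule out at most
six of eight.

Put $S=\Gamma_A(c)$, so $|S|=4$. By Lemma~\ref{lem:light}(i), light vertices
joined by a blue edge have the same neighbors in the third side. Hence
\[
 \Gamma_A(b)=\Gamma_A(b')=S.
\]
By the same lemma, each $p\in S$ is a red neighbor of exactly one of $b,b'$.
Apply Lemma~\ref{lem:light}(ii) to that vertex. It has a red neighbor
$c_p\in C$ with
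\begin{equation}
 \Gamma_A(c_p)\cap S=S\setminus\{p\}.
 \label{eq:cp}
\end{equation}

In case (a), the five light vertices $c$ and $c_p$ ($p\in S$) have different
neighborhoods in $A$. Each shares its neighborhood with its two blue neighbors
in $B$. Thus $|B|\ge10$ and $N\ge20$, a contradiction.

In cases (b) and (c), let $c'$ be the other blue neighbor of $b$ in $C$. It is
adjacent to all of $S$, so by \eqref{eq:cp} the six vertices $c,c',c_p$ are
distinct. Each is adjacent to $b$ or $b'$. By the last assertion of
Lemma~\ref{lem:light}, each light one among them has both of its blue
$A$-neighbors in $S$. At least five of the six are light in case (b), and all
six are light in case (c). So the vertices of $C$ with a blue edge to
$A\setminus S$ have total weight at most
\[
 \max\{15-10,\ 16-12\}=5.
\]
By (G1), the blue edges between $C$ and $A\setminus S$ then have total weight
at most five. But $A\setminus S$ has three vertices, and (G1) applied to them
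gives total weight at least six.
\end{proof}

Together with Lemma~\ref{lem:reduction}, this gives $\rho(3)>4$ and completes
the proof of Theorem~\ref{thm:three}.

\section{Four or More Parties}\label{sec:many}

\subsection{Passing the sharing barrier on $K_4$}

The domain $D_4$ has an ordinary sharing scheme with four equiprobable
states~\cite{Mar}. We show that no such scheme is closed.

\begin{theorem}[Four parties]\label{thm:four}
There is no closed scheme on $K_4$ with four states. Moreover,
$3\le\rho(4)\le5$.
\end{theorem}
\begin{proof}
The lower bound on $\rho(4)$ follows from the first assertion and
Lemma~\ref{lem:reduction}. The upper bound is Proposition~\ref{prop:four} in
Appendix~\ref{app:protocols}. Suppose, then, that a closed four-state scheme
exists. Every channel has at most four labels.

We start with an observation that holds for every ordering of the parties.
Let $\ell$ be a label of channel $12$, and let $(x_1,x_2)\ne(1,1)$. Suppose
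that only one view in $\cL_1^{x_1}$ contains $\ell$. Fix any view in
$\cL_2^{x_2}$ that contains $\ell$. By privacy it occurs on each of the four
inputs extending $(x_1,x_2)$, and it always occurs with that one view of
$P_1$. The four resulting labelings are distinct by correctness, and they can
differ only on channel $34$. Hence:
\begin{itemize}[leftmargin=2em]
\item[($*$)] channel $34$ has four labels, and each occurs with $\ell$ on some
input extending $(x_1,x_2)$.
\end{itemize}

\emph{Case 1: no channel has four labels.}
Apply the observation with $x_2=0$. Every label lies in at least two views of
each of its endpoints, for each local bit. So every label has weight at least
two, and every channel has at most two labels. By correctness, each party has
a channel with two labels. It therefore has four views for each local bit, and
eight in all. It follows that every channel has two labels and that every
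triple of labels at a party is a view. By closure, all $2^6=64$ labelings are
produced. But there are only $15\cdot4=60$ pairs $(x,r)$.

\emph{Case 2: some channel, say $12$, has four labels.}
These labels have weight one, so ($*$) applies and channel $34$ also has four
labels of weight one. Fix labels $\ell$ of $12$ and $\ell'$ of $34$. For each
local bit, every party has exactly one view that contains $\ell$ or $\ell'$,
as appropriate. Let $T(\ell,\ell')$ be the set of $x\in\bits^4$ for which
these four views agree on the channels $13,14,23,24$.

By closure, $T(\ell,\ell')$ is the set of inputs on which the pair
$(\ell,\ell')$ is produced. Each input in $D_4$ produces four different pairs,
so the sizes of the sixteen sets add up to $60$. Choose one, $T$, with
$|T|\le3$. By ($*$), its projection to $(x_1,x_2)$ contains $00,01,10$. By
symmetry, so does its projection to $(x_3,x_4)$. Thus $|T|=3$, and every
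coordinate takes both values on $T$.

Agreement on a channel $ij$ is an equation $f(x_i)=g(x_j)$ between labels.
Both values of each variable extend to a solution, so $f$ and $g$ have the
same image. The equation therefore either always holds or says that
$x_i\oplus x_j$ equals a constant. Hence $T$ is an affine subspace of
$\F_2^4$, which cannot have three points.
\end{proof}

\subsection{An explicit four-coin protocol}

\begin{theorem}[Five or more parties]\label{thm:many}
For every $n\ge5$ there is a correct, 1-private protocol for $n$-party $\AND$
in which $P_1$ tosses four fair coins and all other parties are deterministic.
Hence $\rho(n)\le4$.
\end{theorem}

Write $y_i=x_1\cdots x_i$. A masked prefix product travels along the path
$P_2,\ldots,P_n$ by means of \eqref{eq:mult}. Each middle party $P_i$ receives
two bits from its predecessor and only two masks $b_i,c_i$ from $P_1$. It uses
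$b_i$ both to finish the incoming multiplication and to hide $x_i$. The last
party has no successor, so it fetches the final mask from $P_2$ by an oblivious
transfer. There is room for this because $P_2$ has seen only three of the four
coins.

\emph{Masks.}
Party $P_1$ tosses $s=(s_0,s_1,s_2)$ and $r$. Subscripts of $s$ are read
modulo three. It computes
\begin{equation}
\begin{aligned}
 b_2&=s_2,\qquad b_3=s_0+x_1,\qquad b_4=s_1+x_1s_2,\\
 b_i&=s_i\qquad(5\le i\le n-1),\\
 c_2&=s_1+s_0s_2,\qquad c_3=r,\\
 c_i&=c_{i-1}+b_{i-1}b_i+b_{i+1}\qquad(4\le i\le n-2),
\end{aligned}
\label{eq:masks}
\end{equation}
and then
\begin{equation}
\begin{aligned}
 b_n&=c_{n-2}+b_{n-2}b_{n-1},\\
 g&=s_n+b_ns_{n+1},\\
 c_{n-1}&=g+b_{n-1}b_n.
\end{aligned}
\label{eq:endmasks}
\end{equation}

\emph{Messages.}
\begin{enumerate}[leftmargin=*]
\item $P_1$ sends $s$ to $P_2$, the pair $(b_i,c_i)$ to $P_i$ for
$3\le i\le n-1$, and $b_n$ to $P_n$. Party $P_2$ computes $b_2,c_2$ from $s$
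and sets $z_2=s_0$.
\item For $i=3,\ldots,n$ in turn, $P_{i-1}$ sends
\[
 u_{i-1}=x_{i-1}+b_{i-1},\quad v_{i-1}=x_{i-1}z_{i-1}+c_{i-1}
\]
to $P_i$, who sets
\[
 z_i=\begin{cases}
 v_{i-1}+b_iu_{i-1}+c_i,&4\le i\le n-2,\\
 v_{i-1}+b_iu_{i-1},&i\in\{3,n-1,n\}.
 \end{cases}
\]
\item $P_n$ sends $m=x_n+b_n$ to $P_2$, who replies with
$q=s_n+(1+m)s_{n+1}$.
\item $P_n$ announces $x_n(z_n+q)$.
\end{enumerate}

\begin{proof}[Correctness]
We claim that
\begin{equation}
 z_i=y_{i-1}+b_{i+1}\ \ (2\le i\le n-1),\quad z_n=y_{n-1}+g.
 \label{eq:invariant}
\end{equation}
For $i=2$ this is the definition of $b_3$. If it holds for $i-1$, then
\eqref{eq:mult} gives
\[
 v_{i-1}+b_iu_{i-1}=y_{i-1}+(c_{i-1}+b_{i-1}b_i).
\]
For $i=3$ the bracket is $s_1+s_0s_2+s_2(s_0+x_1)=b_4$. By \eqref{eq:masks}
and \eqref{eq:endmasks}, it is $c_i+b_{i+1}$ for $4\le i\le n-2$, it is $b_n$
for $i=n-1$, and it is $g$ for $i=n$. This proves \eqref{eq:invariant}.
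Finally $q=g+(1+x_n)s_{n+1}$, so
\begin{equation}
 z_n+q=y_{n-1}+(1+x_n)s_{n+1},
 \label{eq:last}
\end{equation}
and the announced bit is $y_n$.
\end{proof}

\begin{proof}[Privacy]
Fix the input $x$. The announcement is the output, so it is enough to examine
the messages received before it. Party $P_1$ receives none. For the others we
use three facts.
\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item For $3\le i\le n-2$, the triple $(b_{i-1},b_i,b_{i+1})$ is a bijective
function of $s$. It lists the coordinates of $s$, except that $x_1$ may be
added to $s_0$ and $x_1s_2$ may be added to $s_1$.
\item Each of $c_3,\ldots,c_{n-2}$ and $b_n$ equals $r$ plus a function of
$s$. Each is therefore uniform and independent of $s$.
\item The tuple $(b_n,b_{n-1},g,s_{n+1})$ is uniform on $\F_2^4$. Indeed, it
determines $s_n=g+b_ns_{n+1}$. It then determines $s_{n-1}$, which equals
$b_{n-1}$ for $n\ge6$ and $b_{n-1}+x_1s_n$ for $n=5$. By (F2) it also
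determines $r$.
\end{enumerate}

Party $P_2$ receives $(s,m)$, which is uniform by (F2).

For $3\le i\le n-1$, the messages to $P_i$ are in fixed bijection with
\[
 (u_{i-1},b_i,z_i,c_i)=(b_{i-1},b_i,b_{i+1},c_i)+(x_{i-1},0,y_{i-1},0).
\]
For $i\le n-2$ this is uniform by (F1) and (F2). For $i=n-1$, note that
\[
 b_{n-2}=s_{n+1}+\begin{cases}
 x_1,&n=5,\\ x_1b_{n-1},&n=6,\\ 0,&n\ge7.
 \end{cases}
\]
Since also $c_{n-1}=g+b_{n-1}b_n$, the tuple $(b_{n-2},b_{n-1},b_n,c_{n-1})$
is a bijective function of the tuple in (F3). It is therefore uniform.

The messages to $P_n$ are in fixed bijection with $(b_n,u_{n-1},z_n,z_n+q)$.
The first three entries are $(b_n,b_{n-1},g)$ shifted by constants, and the
last is given by \eqref{eq:last}. If $x_n=0$, the whole tuple is uniform by
(F3). If $x_n=1$, the first three entries are uniform and the last is the
output.
\end{proof}

Theorems~\ref{thm:three}, \ref{thm:four}, and~\ref{thm:many} together
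determine the best bound that is valid for all numbers of parties.

\begin{corollary}
One has $\max_{n\ge3}\rho(n)=5$, and $\rho(n)<\rho(3)$ for every $n\ge5$.
\end{corollary}

\section{Conclusion}

Ordinary three-secret sharing gives a lower bound of three coins for
three-party $\AND$. Adding closure raises the bound to five, which is the true
value. On $K_4$ the same condition gives a bound that sharing alone cannot
reach.

We have not determined $\rho(n)$ for any $n\ge4$. For $n\ge5$ the remaining
possibilities are two, three, and four. Because two coins suffice with
helpers~\cite{DO}, a better lower bound for large $n$ must use the fact that
there are no spare parties. A finer question is also open for $n=3$. If $P_1$
draws one uniform sample in place of tossing coins, the smallest possible
sample space has between $17$ and $24$ points
(Proposition~\ref{prop:die}). We make no claim about sources with arbitrary
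weights.

\appendices

\section{Proof of the Reduction}\label{app:reduction}

\begin{proof}[Proof of Lemma~\ref{lem:reduction}]
Take a correct, 1-private protocol that uses $k$ coins. It has finitely many
executions, so we may pad them with empty messages to a common number of
rounds. Let $\Omega=\bits^k$. Given $r\in\Omega$, answer the parties' requests
for coins with the successive bits of $r$, ordering the requests by round and
then by party. Every request receives a fresh fair bit, so a uniform $r$ gives
the true distribution of executions. In particular, every execution arises
from some $r$. Let $W(x,r)$ label each channel with all messages sent on it,
together with their rounds and directions.

\emph{Privacy.}
The labels at $P_i$ are a function of its protocol view, and all inputs in
$D_n$ have output zero. So their distribution depends only on $x_i$.

\emph{Closure.}
Suppose that $\omega|_i\in\cL_i^{x_i}$ for all $i$. For each $i$, choose an
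execution $E_i$ on an input from $D_n$ in which $P_i$ has input $x_i$ and
incident labels $\omega|_i$. Run the protocol on $x$, giving $P_i$ a private
tape that begins with the coins it read in $E_i$.

We show by induction on rounds that all messages agree with $\omega$. If they
have agreed so far, then $P_i$ has the same protocol view as in $E_i$. In the
next round it therefore reads the same coins and sends the same messages as in
$E_i$, and these are the messages prescribed by $\omega$.

At the end each $P_i$ has its view from $E_i$ and outputs zero. Correctness of
the protocol gives $x\in D_n$. The run is an execution on $x$, so
$\omega=W(x,r)$ for some $r$.

\emph{Correctness.}
Suppose that a view lies in $\cL_i^0\cap\cL_i^1$. By privacy, it is part of a
labeling $\omega$ produced on the input whose only zero is $x_i$. Then
$\omega|_j\in\cL_j^1$ for every $j$. Closure gives $1^n\in D_n$, a
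contradiction.
\end{proof}

\section{Two Further Protocols}\label{app:protocols}

\begin{proposition}[Five coins for four parties]\label{prop:four}
One has $\rho(4)\le5$.
\end{proposition}
\begin{proof}
Party $P_1$ tosses $s,b,c,e,t$ and sets
\[
 \sigma=s+x_1,\quad \kappa=c+b\sigma,\quad d=e+(1+t)b+\sigma\kappa.
\]
It sends $(s,b,c,e)$ to $P_2$, $(\sigma,d)$ to $P_3$, and $(\kappa,t)$ to
$P_4$. Party $P_2$ sends $u_2=x_2+b$ and $v_2=x_2s+c$ to $P_3$. By
\eqref{eq:mult}, $P_3$ obtains
\[
 z_3=v_2+\sigma u_2=y_2+\kappa.
\]
It sends $u_3=x_3+\sigma$ and $v_3=x_3z_3+d$ to $P_4$. Party $P_4$ sends
$m=x_4+t$ to $P_2$ and receives $q=e+mb$. Again by \eqref{eq:mult},
\[
 h:=v_3+\kappa u_3+q=y_3+(1+x_4)b,
\]
and $P_4$ announces $x_4h=y_4$.

Fix the input. Party $P_2$ receives the uniform tuple $(s,b,c,e,m)$. Each of
$(b,\sigma,\kappa,t,d)$ and $(b,\sigma,\kappa,t,q)$ determines the coins, so
both are uniform. The messages to $P_3$ are in fixed bijection with
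$(\sigma,d,x_2+b,y_2+\kappa)$, which is uniform. The messages to $P_4$ are in
fixed bijection with $(\kappa,t,x_3+\sigma,q,h)$. This tuple is uniform if
$x_4=0$. If $x_4=1$, it consists of four independent uniform bits and the
output.
\end{proof}

The last protocol compares images under a random permutation, an idea taken
from the two-input protocol of Feige, Kilian, and Naor~\cite{FKN}.

\begin{proposition}[One uniform sample]\label{prop:die}
Consider correct, 1-private protocols for three-party $\AND$ whose only
randomness is one uniform sample, drawn by $P_1$ from a set of size $N$. The
least possible $N$ satisfies $17\le N\le24$.
\end{proposition}
\begin{proof}
The proof of Lemma~\ref{lem:reduction} applies with the sample space as
$\Omega$, the pasted run using the sample from $E_1$. So
Theorem~\ref{thm:closed} gives $N\ge17$.

For the upper bound, $P_1$ draws a bit $t$ and an even permutation $\pi$ of
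$\{0,1,2,3\}$. It sends $\pi$ to $P_2$ and $(t,p)$ to $P_3$, where
$p=\pi(1\oplus t)$ if $x_1=1$ and $p=\pi(3)$ otherwise. Party $P_3$ sends
$m=x_3\oplus t$ to $P_2$. The reply is $q=\pi(m)$ if $x_2=1$ and $q=\pi(2)$
otherwise. Then $p=q$ exactly when $x=111$, and $P_3$ announces whether this
holds.

Party $P_2$ receives the uniform pair $(\pi,m)$. The twelve even permutations
act sharply $2$-transitively. So for $x\ne111$ and each fixed $t$, the pair
$(p,q)$ is uniform over the ordered pairs of distinct elements. This proves
privacy against $P_3$.
\end{proof}

\end{document}
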